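# Poincaré Inequalities for Binary Quadratic Distributions via a Four-Point Estimate

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic localization (SL) reduces sampling from a binary quadratic distribution (BQD) to sampling from posteriors with a growing external field. The main theorem of Wang, Cui, Zhao and Yu (2025) is an explicit Poincaré inequality for Glauber dynamics once this field dominates the interaction. Their argument relies on Wu's theorem for Dobrushin matrices. We give a short, self-contained proof with a slightly better constant. It rests on one inequality for functions on four points, which becomes an elementary covariance estimate when the Gibbs weights are replaced by their reciprocals. The proof covers every field strength allowed by the theorem, including a range in which worst-case influence matrices cannot give the stated constant. The inequality for Metropolis chains follows by direct comparison.

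## 1. Introduction

Our object of study is the binary quadratic distribution

$$
\nu_{\beta,b}(x)\propto e^{-\frac{\beta}{2}\langle x,Wx\rangle+\langle x,b\rangle},\qquad x\in\{-1,1\}^N, \tag{1}
$$

with symmetric interaction matrix $W$, inverse temperature $\beta\ge0$ and external field $b$. Samplers based on stochastic localization (Eldan, 2013; El Alaoui et al., 2022; Grenioux et al., 2024) approach such a target through a sequence of posteriors. For (1), each posterior is again a BQD, with $b$ replaced by a random field $h$ that grows over time.

Wang et al. (2025) use this growth to analyze discrete MCMC samplers. Their Theorem 4.3 states that, when the field strength $|h|$ is at least twice the total interaction at every site, Glauber dynamics has spectral gap at least

$$
1-\frac{|h|}{e^{3|h|/4}+e^{-3|h|/4}}. \tag{2}
$$

Their Theorem 4.5 is the counterpart for Metropolis chains. For each sampler they estimate a Dobrushin matrix and then invoke a theorem of Wu (2006).

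Short substitutes for Wu's theorem are now available (Guo & Zhang, 2026; Chen & Liu, 2026). However, these criteria also charge each pair of spins its worst-case influence. This yields (2) for $|h|\ge2$, but provably falls short at $|h|=1$. The original calculation passes over the difficulty because of a factor of two in the conditional law (Remark 4.4). We therefore ask:

*Is there a direct, elementary argument that gives (2) at every field strength?*

We give such an argument. We expand the square of the generator, a standard step, and bound each cross term on the four configurations of two spins. Under the reciprocal Gibbs weights, a cross term is a covariance plus a square. Dropping the square proves the theorem for $|h|\ge2$ in a few lines, and keeping it proves the whole theorem. The only tools are the finite-dimensional spectral theorem, one-variable calculus and the AM–GM inequality. No coupling, transport distance, semigroup or influence-matrix theorem is used.

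Wang et al. also state three extensions to more advanced samplers. These do not hold as printed, and Section 4.3 gives counterexamples and corrected versions.

## 2. Preliminaries

### 2.1. Notations

We write $x^i$ for $x$ with spin $i$ flipped, $x_{\sim i}$ for the other spins, and $a_+=\max\{a,0\}$. The strength of a vector $v$ is $|v|:=\min_i|v_i|$. For a strictly positive probability measure $\nu$ on the cube, let

$$
Q_if:=f-\mathbb E_\nu[f\mid x_{\sim i}].
$$

Each $Q_i$ is an orthogonal projection in $L^2(\nu)$.

### 2.2. Discrete MCMC Samplers

A single-site sampler is given by flip probabilities $P(x^i\mid x)$ that are reversible for $\nu$. As in Wang et al. (2025), every site is updated at rate one, so the Dirichlet form is

$$
\mathcal E_P(f,f)=\frac12\sum_x\sum_i\nu(x)P(x^i\mid x)\bigl(f(x^i)-f(x)\bigr)^2.
$$

The spectral gap is the largest $\lambda$ such that $\lambda\operatorname{Var}_\nu(f)\le\mathcal E_P(f,f)$ for all $f$.

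For Glauber dynamics, $P(x^i\mid x)=\nu(x^i)/(\nu(x)+\nu(x^i))$, and the form equals

$$
\mathcal E_{\rm GD}(f,f)=\sum_i\mathbb E_\nu[(Q_if)^2].
$$

For a Metropolis–Hastings (MH) sampler with proposal $\Psi$,

$$
P(x^i\mid x)=\Psi(x^i\mid x)\min\Bigl\{1,\frac{\nu(x^i)\Psi(x\mid x^i)}{\nu(x)\Psi(x^i\mid x)}\Bigr\}. \tag{3}
$$

The Metropolis chain is the case $\Psi\equiv1$, and we denote its form by $\mathcal E_{\rm MH}$.

### 2.3. SL for Sampling

SL observes $X\sim\nu_{\beta,b}$ through $Y_t=\alpha(t)X+\sigma B_t$. Here $B$ is an independent standard Brownian motion in $\mathbb R^N$, and $\alpha(t),\sigma>0$. The schedule is chosen so that $s(t):=\alpha(t)^2/(\sigma^2t)$ tends to infinity.

## 3. Binary Quadratic Posteriors under Stochastic Localization

Since $\langle x,x\rangle$ is constant on the cube, Bayes' rule shows that the law of $X$ given $Y_t$ is $\nu_{\beta,h_t}$, where

$$
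h_t=b+\frac{\alpha(t)Y_t}{\sigma^2t}.
$$

**Physical Intuition.** Each coordinate of $h_t$ carries a signal of size $s(t)$ and noise of size $\sqrt{s(t)}$. The field therefore eventually outweighs any fixed interaction. The following is a quantitative form of Theorem 3.1 of Wang et al. (2025).

**Theorem 3.1.** *Let $\zeta\ge0$ and $0<\delta<1$. If*

$$
s(t)\ge\max\{2\zeta+2\|b\|_\infty,\ 8\log(N/\delta)\}, \tag{4}
$$

*then, with probability at least $1-\delta$, both $|Y_t|\ge\alpha(t)/2$ and $|h_t|\ge\zeta$.*

## 4. Theoretical Analysis

Section 4.1 fixes the hypothesis, Section 4.2 states the main theorem and its consequences, and Section 4.3 treats further samplers. The proofs are in Appendix A. The main theorem is proved entirely in Appendix A.2.

### 4.1. Setup and Key Assumption

From now on $\nu=\nu_{\beta,h}$, and

$$
r:=\frac{|h|}{2},\qquad \gamma:=1-\frac{r}{\cosh^2r+\frac18r\tanh r}.
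$$

Since $\cosh^2r\ge1+r^2\ge2r$, we always have $\gamma\ge1/2$.

**Condition 4.1.** $\displaystyle |h|\ge2\beta\max_i\sum_{k\ne i}|W_{ik}|.$

**Remark 4.2.** This is Condition 4.1 of Wang et al. (2025). Their proofs treat every $h_i$ as $\pm|h|$. Our convention $|h|=\min_i|h_i|$ includes that case and also covers the nonuniform fields produced by SL.

### 4.2. Poincaré Inequality for Glauber Dynamics and Metropolis Chains

**Glauber Dynamics.** The main theorem holds with $\gamma$ in place of (2).

**Theorem 4.3.** *Under Condition 4.1, every $f:\{-1,1\}^N\to\mathbb R$ satisfies*

$$
\operatorname{Var}_\nu(f)\le\frac1\gamma\,\mathcal E_{\rm GD}(f,f)\le\frac{1}{1-\frac{|h|}{e^{3|h|/4}+e^{-3|h|/4}}}\,\mathcal E_{\rm GD}(f,f).
$$

**Remark 4.4 (Worst-case influences do not suffice).** Take $h_i=1$ and $-\beta W_{ij}=\frac1{2(N-1)}$ for all $i\ne j$, so that Condition 4.1 holds. Consider the Dobrushin matrix, and the matrix of maximal conditional correlations used by Chen & Liu (2026). In both, every off-diagonal entry equals

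$$
\tfrac12\Bigl[\tanh\bigl(\tfrac12+\tfrac1{N-1}\bigr)-\tanh\tfrac12\Bigr],
$$

attained when the other spins are all $-1$. As $N\to\infty$, the spectral radius tends to $1/(2\cosh^2\frac12)>0.393$. To obtain (2) from either criterion, it would have to be at most $1/(2\cosh\frac34)<0.387$.

The Dobrushin bound in Appendix C.2 of Wang et al. (2025) therefore fails in this example. The conditional law used there has $\beta/2$ where (1) gives $\beta$. Theorem 4.3 shows that their stated inequality is nevertheless true.

**Metropolis Chains.** This case needs no new estimate.

**Theorem 4.5.** *Under Condition 4.1, every $f$ satisfies*

$$
\operatorname{Var}_\nu(f)\le\frac1\gamma\,\mathcal E_{\rm MH}(f,f)\le\frac1{1-2|h|e^{-|h|}}\,\mathcal E_{\rm MH}(f,f).
$$

Combining these results with Theorem 3.1 gives the guarantee for SL.

**Corollary 4.6.** *Let $W$ and $b$ in (1) be arbitrary, and suppose (4) holds with $\zeta=2\beta\max_i\sum_{k\ne i}|W_{ik}|$. With probability at least $1-\delta$, the posterior $\nu=\nu_{\beta,h_t}$ satisfies the inequalities of Theorems 4.3 and 4.5.*

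On this event, the random-scan Glauber chain has nonnegative spectrum and gap at least $1/(2N)$. It therefore mixes in $O(N\log(1/\min_x\nu(x)))$ steps (Levin & Peres, 2017, Chapter 12).

### 4.3. Poincaré Inequality for Advanced Samplers

Let $m_i(x)=h_i-\beta\sum_{j\ne i}W_{ij}x_j$ be the local field. The gradient-informed proposal analyzed by Wang et al. (2025) is $\Psi(x^i\mid x)=(1+e^{x_im_i(x)})^{-1}$. The discrete unadjusted Langevin algorithm (DULA; Zhang et al., 2022) applies it at all sites independently, giving the kernel $P(y\mid x)=\prod_i(1+e^{-y_im_i(x)})^{-1}$.

**Proposition 4.7.** *Assume Condition 4.1.*

*(a) Suppose the kernel (3) has $\eta:=\min_{x,i}[P(x^i\mid x)+P(x\mid x^i)]>0$. Then its gap is at least $\eta\gamma$. If moreover*

$$
|P(x^i\mid x)-P(y^i\mid y)|\le C_{\rm Lip}|\beta W_{ij}|\qquad\text{whenever }y=x^j,\ j\ne i,
$$

*then its gap is also at least $\eta-C_{\rm Lip}|h|/2$.*

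*(b) The gradient-informed MH sampler has gap at least $\gamma/(1+e^{-r})$. For $|h|\ge3$, this is at least $1-|h|/(e^{|h|/4}+e^{-|h|/4})^2$.*

*(c) The DULA kernel satisfies*

$$
\frac12\sum_{x,y}\nu(x)P(y\mid x)(f(x)-f(y))^2\ge(1+e^{-r})^{-N}\operatorname{Var}_\nu(f).
$$

*For $|h|\ge1/2$, the constant is at least $1-4|h|N/(e^{|h|/4}+e^{-|h|/4})^2$.*

Part (c) is only an inequality between quadratic forms, since DULA need not preserve $\nu$.

**Remark 4.8.** The three parts correspond to Theorems 4.6, 4.8 and 4.9 of Wang et al. (2025), each of which needs a correction.

- Their Theorem 4.6 claims the gap $1-C_{\rm Lip}|h|$ with no hypothesis on $\eta$. For $W=0$ and $\Psi\equiv1/4$, one may take $C_{\rm Lip}=e^{-|h|}$, but the gap is at most $1/2<1-|h|e^{-|h|}$. Part (a) gives their claim when $\eta\ge1$.
- Their Theorem 4.8 claims the last constant in (b) for all $|h|$. For $N=1$ and $h=1/4$, that constant exceeds $15/16$, while the gap is $(1+e^{-1/2})/(1+e^{-1/4})<0.91$.
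- The form in their Theorem 4.9, as specified in its proof, contains only the move $x\to-x$. It vanishes on $f=x_1x_2$. Part (c) uses the full kernel.

We have not optimized the thresholds $3$ and $1/2$.

## 5. Related Work

Two lines of research are relevant. The first derives spectral gaps from contraction. It includes the $M<\varepsilon$ criterion (Liggett, 1985, Chapter I), path coupling (Bubley & Dyer, 1997), M.-F. Chen's eigenfunction argument (Levin & Peres, 2017, Theorem 13.1), and Wu (2006). The Lipschitz bound in Proposition 4.7(a) is an instance of these classical ideas.

The second expands the square of the generator (Bakry & Émery, 1985; Knabe, 1988; Boudou et al., 2006; Göbel et al., 2026), and we take that step from it. The closest works are Guo & Zhang (2026) and Chen & Liu (2026). Sharpening a result of Leake & Oveis Gharan (2025), they bound each cross term by a conditional correlation. Our inequality (8), with its square term discarded, recovers the binary case of their two-site lemma (Chen & Liu, 2026, Lemma 3.1 and Remark 3). Their proofs use a Gram matrix, or a reduction to linear functions together with a two-site spectral gap. Two-spin estimates with configuration-dependent coefficients were developed for the Sherrington–Kirkpatrick model by S. Wang (2026) and Boban et al. (2026), through expansions in a weak coupling.

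To our knowledge, the derivation by reciprocal weights and the weighted inequality of Lemma A.1 are new.

## 6. Conclusion and Discussion

One four-point inequality gives the strong-field Poincaré inequalities for Glauber dynamics and Metropolis chains, with the stated constants and over the whole stated range. Like the original results, ours concern the posteriors at late times. They do not control the early posteriors, and so do not give a polynomial-time sampler for an arbitrary BQD.

## Appendix A. Proofs for Main Theorems

**General Proof Sketch.**

- We give each site weights $w_{ij}(x)$ whose sum is at most $1-\gamma$ in every configuration.
- We show on four points that these weights bound the cross term between sites $i$ and $j$.
- We sum over all pairs for an eigenfunction of the generator.

### A.1. Proof of Theorem 3.1

Each $X_iY_{t,i}$ is Gaussian with mean $\alpha(t)$ and variance $\sigma^2t$. It is smaller than $\alpha(t)/2$ with probability at most $e^{-s(t)/8}\le\delta/N$. Outside the union of these $N$ events, $|Y_t|\ge\alpha(t)/2$, and hence $|h_t|\ge s(t)/2-\|b\|_\infty\ge\zeta$. ∎

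### A.2. Proof of Theorem 4.3

Put $J_{ij}=-\beta W_{ij}$ for $i\ne j$, and $J_{ii}=0$. After relabeling $x_i$ as $-x_i$ wherever $h_i<0$, we may assume for the rest of the appendix that $h_i\ge2r$. Condition 4.1 reads $\sum_j|J_{ij}|\le r$. Thus the local field $m_i=h_i+\sum_jJ_{ij}x_j$ satisfies

$$
m_i-r\ge\sum_j\bigl(|J_{ij}|+J_{ij}x_j\bigr)=2\sum_j(J_{ij}x_j)_+\ge0. \tag{5}
$$

Write $C=\cosh^2r$, $\tau=\tanh r$, $\varepsilon=r\tau/2$ and $D=C+\varepsilon/4$, so that $\gamma=1-r/D$. Define

$$
w_{ij}(x)=\frac{|J_{ij}|+2\varepsilon(J_{ij}x_j)_+}{D\,\bigl(1+\tau(m_i(x)-r)/2\bigr)}.
$$

By (5), the numerators sum over $j$ to at most $r+\varepsilon(m_i-r)=r(1+\tau(m_i-r)/2)$. Hence

$$
\sum_jw_{ij}(x)\le r/D\qquad\text{for all }i\text{ and }x. \tag{6}
$$

**Lemma A.1.** *For all $i\ne j$ and all $f$,*

$$
-2\,\mathbb E_\nu[Q_if\,Q_jf]\le\mathbb E_\nu[w_{ij}(Q_if)^2]+\mathbb E_\nu[w_{ji}(Q_jf)^2].
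$$

*Proof.* **Step 1: reciprocal weights.** It suffices to fix all spins except $x_i,x_j$ and compare the sums over the four remaining configurations. On these four points, let $\mu$ be the probability measure proportional to $1/\nu$, and set

$$
U=x_ix_j\,\nu(x)\,Q_if(x),\qquad V=x_ix_j\,\nu(x)\,Q_jf(x).
$$

With all moments now taken under $\mu$, the claim becomes

$$
-2\,\mathbb E[UV]\le\mathbb E[w_{ij}U^2]+\mathbb E[w_{ji}V^2]. \tag{7}
$$

The product $\nu(x)Q_if(x)$ sums to zero over $x_i$, so $U$ depends only on $x_j$. Likewise $V$ depends only on $x_i$. They have the same mean $c$, because $\sum x_ix_jQ_if=\sum x_ix_jf=\sum x_ix_jQ_jf$.

A function of one spin is affine in that spin. The squared correlation of $x_i$ and $x_j$ is the product of the absolute regression slopes

$$
a_i=\frac{|\operatorname{Cov}(x_i,x_j)|}{\operatorname{Var}x_j},\qquad a_j=\frac{|\operatorname{Cov}(x_i,x_j)|}{\operatorname{Var}x_i}.
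$$

Therefore

$$
-2\,\mathbb E[UV]=-2\operatorname{Cov}(U,V)-2c^2\le2\sqrt{a_ia_j\operatorname{Var}U\operatorname{Var}V}-2c^2. \tag{8}
$$

If $J_{ij}=0$, the two spins are independent and (7) follows. Assume $J_{ij}\ne0$.

**Step 2: the slope.** We have $\mathbb E[x_i\mid x_j]=-\tanh m_i$, so $a_i$ is half the distance between the two values of $\tanh m_i$. The two values of $m_i$ are at least $r$ and differ by $2|J_{ij}|$. Call the larger one $r+z$, and let $p_i=\min_\pm\mu(x_i=\pm1)$. Concavity of $\tanh$ on $[0,\infty)$ and its addition formula give

$$
a_i\le|J_{ij}|\,\frac{\tanh(r+z)-\tau}{z}=\frac{|J_{ij}|}{C(z\coth z+\tau z)}\le\frac{|J_{ij}|}{C(1+\tau z)},
$$

$$
2Cp_i\ge C\bigl(1-\tanh(r+z)\bigr)\ge C(1-\tau)-z=\frac1{1+\tau}-z\ge\frac12-z.
$$

Since $C\ge2r$, we have $C-r/4\ge D/2$, and so

$$
C(1+\tau z)(1+\varepsilon p_i)\ge C+C\tau z+\varepsilon Cp_i\ge D+\tau z\,(C-r/4)\ge D\,(1+\tau z/2).
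$$

Thus $A_i:=a_i/(1+\varepsilon p_i)$ is at most $|J_{ij}|/(D(1+\tau z/2))$. Let $I=\mathbf 1\{J_{ij}x_j>0\}$. As $m_i-r\le z$ at all four points, we obtain

$$
A_i(1+2\varepsilon I)\le w_{ij},\qquad 2\varepsilon A_i\le r^2/C\le1. \tag{9}
$$

Define $p_j$ and $A_j$ symmetrically.

**Step 3: using the square.** Since $U$ is a function of the binary variable $I$,

$$
p_j\operatorname{Var}U\le\mu(I=0)\operatorname{Var}U=\mathbb E[I(U-c)^2]\le2\,\mathbb E[IU^2]+2c^2.
$$

Together with (9) and $\operatorname{Var}U\le\mathbb E[U^2]$, this gives the first inequality below. The second follows by exchanging $i$ and $j$:

$$
A_i(1+\varepsilon p_j)\operatorname{Var}U\le\mathbb E[w_{ij}U^2]+c^2,\qquad
A_j(1+\varepsilon p_i)\operatorname{Var}V\le\mathbb E[w_{ji}V^2]+c^2.
$$

The product of the two left sides is $a_ia_j\operatorname{Var}U\operatorname{Var}V$. By AM–GM, (8) implies (7). ∎

**Summing over pairs.** The operator $\mathcal L=\sum_iQ_i$ is self-adjoint on $L^2(\nu)$. Its quadratic form is $\mathcal E_{\rm GD}$, and its kernel consists of the constants. The gap $\lambda$ is therefore its least positive eigenvalue. Let $f$ be a corresponding eigenfunction, and put $\mathcal E=\mathcal E_{\rm GD}(f,f)>0$. By Lemma A.1 and (6),

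$$
\begin{aligned}
\lambda\mathcal E=\mathbb E_\nu[(\mathcal Lf)^2]
&=\mathcal E+2\sum_{i<j}\mathbb E_\nu[Q_if\,Q_jf]\\
&\ge\mathcal E-\sum_i\mathbb E_\nu\Bigl[(Q_if)^2\sum_jw_{ij}\Bigr]\ge\Bigl(1-\frac rD\Bigr)\mathcal E.
\end{aligned}
$$

Hence $\lambda\ge\gamma$.

It remains to compare $\gamma$ with (2), which equals $1-r/\cosh(3r/2)>0$. We have

$$
C-\cosh\frac{3r}2=\sum_{k\ge1}\Bigl(\frac{4^k}2-\frac{9^k}{4^k}\Bigr)\frac{r^{2k}}{(2k)!}\ge-\frac{r^2}8+\frac{47r^4}{384}, \tag{10}
$$

because every coefficient with $k\ge2$ is positive. Also $\tanh r\ge r-r^3/3$, so $D-C\ge r^2/8-r^4/24$. Adding these bounds gives $D\ge\cosh(3r/2)$, which completes the proof. ∎

**Remark A.2.** For $|h|\ge2$, Steps 2 and 3 can be omitted. Since $m_i,m_j\ge r$, both slopes are at most $|J_{ij}|/C$. Then (8) gives the lemma with the constant weights $|J_{ij}|/C$, and the gap is at least $1-r/C$. The first three terms of the series in (10) show that $C\ge\cosh(3r/2)$ for $r\ge1$.

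### A.3. Proof of Theorem 4.5

For any reversible single-site sampler,

$$
P(x^i\mid x)=\bigl[P(x^i\mid x)+P(x\mid x^i)\bigr]\frac{\nu(x^i)}{\nu(x)+\nu(x^i)}. \tag{11}
$$

For the Metropolis chain the bracket is at least $1$, so $\mathcal E_{\rm MH}\ge\mathcal E_{\rm GD}$. Apply Theorem 4.3 and note that

$$
\gamma\ge1-r/C\ge1-4re^{-2r}=1-2|h|e^{-|h|}>0.\qquad∎
$$

### A.4. Proof of Proposition 4.7

Write $u=e^{-r}$.

**(a)** By (11), $\mathcal E_P\ge\eta\,\mathcal E_{\rm GD}$, which gives the first bound. For the second, put $c_i(x)=P(x^i\mid x)$, and let $f$ be an eigenfunction for the gap $\lambda$:

$$
\lambda f(x)=\sum_ic_i(x)\bigl(f(x)-f(x^i)\bigr).
$$

Choose neighbors $x$ and $y=x^j$ that maximize $M=f(x)-f(y)>0$, and subtract the equation at $y$ from the one at $x$. The term $i=j$ is at least $\eta M$. For $i\ne j$, maximality gives $f(y)-f(y^i)\le f(x)-f(x^i)$. The $i$-th term is therefore at least

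$$
\bigl(c_i(x)-c_i(y)\bigr)\bigl(f(x)-f(x^i)\bigr)\ge-C_{\rm Lip}|J_{ij}|M.
$$

Summing gives $\lambda\ge\eta-C_{\rm Lip}r$.

**(b)** The acceptance probability is $\min\{1,e^{-x_im_i}\}$. By (5), a flip from $-1$ to $+1$ is proposed with probability at least $1/(1+u)$ and is always accepted. Thus $\eta\ge1/(1+u)$, and (a) gives the first claim.

Since $\gamma\ge1-4ru^2$, the second claim follows from

$$
\frac{1-4ru^2}{1+u}\ge1-\frac{2ru}{(1+u)^2}.
$$

This is equivalent to $2r(1-2u-2u^2)\ge1+u$. It holds for $r\ge3/2$, because then $u<0.23$.

**(c)** Let $\kappa=(1+u)^{-N}$, let $\mathbf 1$ be the all-plus configuration, and let $S=\{i:x_i=-1\}$. By (5), $P(\mathbf 1\mid x)\ge\kappa$ and

$$
P(x\mid\mathbf 1)\ge\kappa\prod_{i\in S}e^{-m_i(\mathbf 1)}\ge\kappa\prod_{i\in S}e^{-m_i(\mathbf 1)-m_i(x)}=\kappa\,\frac{\nu(x)}{\nu(\mathbf 1)}.
$$

Keeping only the transitions to and from $\mathbf 1$, we see that the form is at least

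$$
\kappa\,\mathbb E_\nu[(f-f(\mathbf 1))^2]\ge\kappa\operatorname{Var}_\nu(f).
$$

Finally, Bernoulli's inequality gives $\kappa\ge1-Nu/(1+u)$. For $r\ge1/4$, this is at least $1-8rNu/(1+u)^2$, which is the stated constant. ∎
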